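# Global Near-Optimality of Dithered Greedy Critic Learning in Deterministic Control with Smooth, Strongly Convex Action Values

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fairbank, Alonso and Prokhorov showed that a critic with a greedy policy can be trained to reproduce backpropagation through time, which gives a local convergence guarantee for a general function approximator. We prove a global guarantee for a different critic-learning algorithm.**

**We consider deterministic finite-horizon problems and any set of $N$ critics whose action values are strongly convex in the action, with bounded interior minimisers and bounded, Hölder continuous Hessians. The algorithm samples critics from a Gibbs distribution, follows their consensus action with a small heavy-tailed dither, and learns from one noisy total cost per trajectory. If one critic is correct, then the expected number of trajectories that cost more than $\varepsilon$ above the global optimum is at most $P\varepsilon^{-2}\ln N$. For a fixed Hölder exponent, $P$ is a polynomial, of high degree, in the horizon, the action dimension and the bounds on smoothness and cost. Inverse-polynomial approximation error is tolerated. No completeness, coverage, eluder-dimension or stability condition is needed.**

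**Three examples show that exponentially many trajectories can be necessary if the Hölder condition is dropped, if transitions are random, or if each trajectory must be greedy for a single critic in the set.**

***Index Terms*—Adaptive Dynamic Programming, Greedy Policy, Backpropagation Through Time, Function Approximation, Sample Complexity**

## I. Introduction

Adaptive Dynamic Programming (ADP) seeks good controllers by learning an approximation to the optimal cost-to-go. We study episodes of $H$ steps, in which a state $x_t$ responds to an action $u_t\in\mathbb A\subseteq\mathbb R^m$ according to

$$x_{t+1}=f(x_t,u_t). \tag{1}$$

The state includes the time. A trajectory $\tau$ has total cost $C(\tau)=\sum_{t<H}U(x_t,u_t)+U(x_H)$.

Let $J^*(x)$, assumed finite, be the infimum of the cost-to-go from $x$ over all action sequences. The optimal *action value* is $Q^*(x,u)=U(x,u)+J^*(f(x,u))$, and the optimal *advantage* is $A^*=Q^*-J^*\ge0$. Telescoping gives

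$$C(\tau)=J^*(x_0)+\sum_{t<H}A^*(x_t,u_t). \tag{2}$$

We call $C(\tau)-J^*(x_0)$ the *excess cost* of the trajectory.

A critic supplies an approximation to $Q^*$, and its *greedy policy* minimises that approximation over $u$. Fairbank, Alonso and Prokhorov [1] studied the case where this minimum is smooth, unconstrained and non-degenerate. They proved that one form of value-gradient learning, VGL($\lambda$), then coincides with backpropagation through time (BPTT) [2]. A main motivation for that work is that information local to a greedy trajectory suffices to make it locally extremal [3].

These guarantees are local. They leave open whether a learner that stays close to greedy behaviour can find a *globally* near-optimal trajectory in few episodes, given a general approximator that can represent the solution.

For general decision problems, the ability to represent $Q^*$ is known to be insufficient. Exponentially many episodes can be needed in deterministic problems [4]. Lower bounds also hold for linear approximators, whether approximate [5] or exact [6], [7].

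Polynomial bounds have therefore relied on further structure, such as low Bellman rank [8], low Bellman eluder dimension [9] or coverability [10]. For deterministic systems, the closest results are those of Wen and Van Roy [11] and Du et al. [12]. Their bounds grow with the eluder dimension of the approximator, which can be exponential even for very small neural networks [13]. Huang et al. [14] treat particular network and polynomial classes under richness conditions on the features. Chen et al. [15] dispense with completeness in deterministic problems but retain coverability. Recent efficient algorithms for deterministic dynamics [16], [17] use linear structure beyond the representation of $Q^*$. Curvature has been used to obtain local optima [13] and fast rates under stability conditions [18].

We show that, for deterministic dynamics, a uniform and global version of the non-degeneracy used in [1] can replace all of this structure. If the critics are strongly convex in the action, with bounded interior minimisers and bounded Hölder Hessians, then the ability to represent the solution is enough. Beyond these regularity bounds, the approximator enters only through the logarithm of its size. Nothing is assumed about how the critics or the dynamics vary with the state, and the total cost need not be convex in the action sequence. We know of no earlier polynomial bound under these hypotheses.

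Section II defines the algorithm. Section III treats an idealised case using BPTT, and then proves the main result, Theorem 1. Section IV gives the three lower bounds, and Section V concludes.

## II. The Consensus-Greedy Algorithm

Throughout, $|\cdot|$ is the Euclidean norm, $\nabla$ differentiates with respect to the action, and all functions are assumed measurable.

### A. Critics and Assumptions

Let $\mathbb W$ be a set of $N\ge2$ critics. Continuous weight spaces are covered in Section III-D. A critic $w$ consists of a function $J_w$ on start states and an advantage function $A_w(x,u)$, which the learner can evaluate and differentiate at visited states.

For example, a scalar network $\widetilde J(x,w)$ as in [1] gives $Q_w(x,u)=U(x,u)+\widetilde J(f(x,u),w)$. We then put $J_w=\min_uQ_w$ and $A_w=Q_w-J_w$. Alternatively, $Q_w$ can be represented directly, with no model.

By analogy with (2), critic $w$ predicts that a trajectory costs

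$$Y_w(\tau)=J_w(x_0)+\sum_{t<H}A_w(x_t,u_t). \tag{3}$$

Our assumptions involve known constants $L,M,B\ge1$ and $\alpha\in(0,1]$, and an error $\zeta\ge0$ that need not be known.

**(A1) Non-degenerate greedy actions.** Each $A_w(x,\cdot)$ is twice continuously differentiable on $\mathbb R^m$, with $I\preceq\nabla^2A_w\preceq LI$. It attains its minimum value $0$ at an action $\pi_w(x)$ with $|\pi_w(x)|\le1$. The action space contains the ball $\mathbb U=\{|u|\le4\sqrt L\}$.

**(A2) Hölder Hessians.** For all $w,x,u,u'$,
$$\|\nabla^2A_w(x,u)-\nabla^2A_w(x,u')\|\le M|u-u'|^\alpha .$$

**(A3) One critic is nearly correct.** Some $w^*\in\mathbb W$ has $|J_{w^*}-J^*|\le\zeta/2$ at all start states, and $|A_{w^*}-A^*|\le\zeta/(2H)$ at all states and all actions in $\mathbb U$.

**(A4) Bounded, unbiased feedback.** After an episode the learner receives a number $\widehat C$ whose mean, given the trajectory and everything before it, is $C(\tau)$. For trajectories with actions in $\mathbb U$, we have $|\widehat C|\le B$ and $|Y_w(\tau)|\le B$ for all $w$.

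The two unit bounds in (A1) only fix the units of action and cost. Start states may be chosen arbitrarily as a function of earlier episodes.

We will use the following standard consequences of (A1):

$$|u-\pi_w|^2\le2A_w\le L|u-\pi_w|^2,\qquad 2A_w\le|\nabla A_w|^2\le2LA_w. \tag{4}$$

In particular, the sum in (3) is at most $13HL^2$ for actions in $\mathbb U$.

Given a target accuracy $\varepsilon\in(0,1]$, define

$$p=\frac1{7\sqrt L},\qquad \beta=\frac{p^2}{48H^2},\qquad d_0=\Big(\frac{\beta^{14}}{8m^2M}\Big)^{1/\alpha},$$

$$d=\min\Big\{d_0,\sqrt{\frac{\varepsilon}{2HL}}\Big\},\qquad r=\frac{\beta^7d}{8m},\qquad \delta=\frac{2r^2}{\beta}. \tag{5}$$

Here $d$ bounds the dither, $r$ is a tolerance for action gradients, and $\delta$ is a tolerance for predictions.

### B. Consensus Actions

Let $\rho$ be a probability distribution on $\mathbb W$. We call $\bar u$ a *consensus action* for $\rho$ at $x$ if $|\bar u|\le3\sqrt L$ and

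$$\rho\{w:\ |\nabla A_w(x,\bar u)-c|\ge r\}\ge p\qquad\text{whenever }|c|>3r. \tag{6}$$

Thus the critics may disagree at $\bar u$, but they cannot nearly all agree on a gradient that is far from zero.

Fix an $r/(10L)$-net $\mathbb G$ inside the ball of radius $3\sqrt L$, with $|\mathbb G|\le(1+60L^{3/2}/r)^m$. Lemma 1 below shows how to find a consensus action in $\mathbb G$.

### C. The Dither

Let $\Theta$ have density $Z^{-1}(\cos\theta)^{-1/2}$ on $(-\pi/2,\pi/2)$, and put $\xi=\tan\Theta$. Then $\xi$ has density $Z^{-1}(1+\xi^2)^{-3/4}$. Since $\cos\theta\le\pi/2-|\theta|$, we have $Z\ge4$, and so

$$\Pr(|\xi|>R)\le R^{-1/2}. \tag{7}$$

Let $\mathbf e$ be independent of $\xi$ and uniform on the cube $[-m^{-1/2},m^{-1/2}]^m$. The dither is

$$v=\begin{cases}\beta^2d\,\xi\,\mathbf e&\text{if }|\xi|\le\beta^{-2},\\ 0&\text{otherwise.}\end{cases} \tag{8}$$

Hence $|v|\le d\le1$, and the second case has probability at most $\beta$.

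### D. The Learning Rule and its Relationship to Earlier Methods

**Algorithm 1** Consensus-greedy learning.

Let $\rho_1$ be uniform on $\mathbb W$. For episodes $k=1,2,\dots$:

1. Receive the start state $x_0$.
2. Draw $n_k=\lceil k^2H\ln|\mathbb G|\rceil$ critics independently from $\rho_k$. Let $\hat\rho_k$ be their empirical distribution.
3. For $t=0,\dots,H-1$, find a consensus action $\bar u_t\in\mathbb G$ for $\hat\rho_k$ at $x_t$. Apply $u_t=\bar u_t+v_t$, where $v_t$ is a fresh copy of (8).
4. Observe $\widehat C_k$ for the resulting trajectory $\tau_k$, and set
$$\rho_{k+1}(w)\propto\rho_k(w)\exp\Big(-\frac{(Y_w(\tau_k)-\widehat C_k)^2}{64B^2}\Big).$$

All actions lie in $\mathbb U$. The algorithm uses no optimism, exploration bonus or state reset. Like VGL(1), it learns from complete trajectories.

Several ingredients are standard. Equation (2) is the deterministic performance-difference identity [19]. Regression of total returns on sums of advantages appears in [15], [20]. Step 4 is exponential weighting [21]. Bounding the cost of decisions by an online prediction error is the approach of [22]. The new part is the proof that consensus actions with this dither give such a bound, in Lemma 4.

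## III. From Greedy Actions to Global Optimality

### A. BPTT in the Ideal Case

With exact derivatives and an exactly correct critic, a halving argument in the style of Littlestone [23] needs no dither. We give it first because it shows the purpose of a consensus.

*Proposition 1:* Assume (A1), and (A3) with $\zeta=0$. Suppose that $C$ is differentiable in $(u_0,\dots,u_{H-1})$, and that the learner receives the exact derivatives $\partial C/\partial u_t$ after each episode, for example from BPTT. Then there is a learner with at most $(1+\sqrt L)\ln N$ suboptimal episodes.

*Proof:* Keep a set of surviving critics, initially $\mathbb W$. At each state, choose $u$ to minimise the average of $\sqrt{2A_w(x,u)}$ over the survivors. By (4), $|u|\le1+\sqrt L$.

In a suboptimal episode, let $t$ be the last time with $A^*(x_t,u_t)>0$. Fix $s\ge t$ and vary $u_s$ alone. By (2), $C-A^*(x_s,u_s)$ is a constant plus the later advantages. These are non-negative and vanish at the executed action. Hence $\partial C/\partial u_s=\nabla A^*(x_s,u_s)$.

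It follows that $t$ is the last time with a non-zero derivative, and that this derivative is $c=\nabla A_{w^*}(x_t,u_t)$. In an optimal episode all derivatives vanish. So the learner can recognise $t$ and discard every critic whose gradient there differs from $c$. It never discards $w^*$.

Suppose a fraction $q$ survives. By (4), every $\sqrt{2A_w}$ is $\sqrt L$-Lipschitz, and each surviving one has derivative at most $-1$ in the direction $-c/|c|$. Minimality of $u_t$ gives $-q+(1-q)\sqrt L\ge0$. Thus $q\le1-1/(1+\sqrt L)$, and the bound follows. ■

This proof depends on telling zero from non-zero exactly. A tiny error late in a trajectory can be greatly amplified on its way back through time. We now develop an argument that tolerates noise and approximation error, and uses no derivatives of the environment.

### B. Lemmas about Consensus Actions and the Dither

Consensus actions are obtained from a smoothed analogue of the geometric median. At a fixed state, define

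$$\Psi(u)=\sum_w\rho(w)\sqrt{2A_w(x,u)+r^2}.$$

*Lemma 1:* Suppose $\Psi(u')\le\Psi(0)$ and $|\nabla\Psi(u')|\le1/10$. Then every $\bar u$ within $r/(10L)$ of $u'$ is a consensus action. Gradient descent from $0$ finds such a $u'$ in at most $400L^{3/2}/r$ steps.

*Proof:* Write $g_w=\nabla A_w$ and $s_w=\sqrt{2A_w+r^2}$. By (4), $|\nabla s_w|=|g_w|/s_w\le\sqrt L$. Also
$$\nabla^2s_w=\nabla^2A_w/s_w-g_wg_w^T/s_w^3$$
is a difference of two positive semi-definite matrices, each of norm at most $L/r$. So $\nabla\Psi$ is $(L/r)$-Lipschitz.

A gradient step of size $r/L$ therefore lowers $\Psi$ by at least $r/(200L)$ while $|\nabla\Psi|>1/10$. Since $\Psi\ge0$ and $\Psi(0)\le\sqrt L+r$, the step count follows.

Next, $\Psi(u)\ge|u|-1$ gives $|u'|\le1+\sqrt L+r$. Hence $|\bar u|\le3\sqrt L$. The Lipschitz bound gives $|\nabla\Psi(\bar u)|\le1/5$.

Let $|c|>3r$, and let $q$ be the mass on the left of (6). Any critic with $|g_w-c|<r$ at $\bar u$ satisfies

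$$\Big\langle\frac{g_w}{s_w},\frac c{|c|}\Big\rangle\ge\frac{|c|-r}{|g_w|+r}\ge\frac{|c|-r}{|c|+2r}\ge\frac25 .$$

Therefore $1/5\ge\frac25(1-q)-q\sqrt L$, which gives $q\ge1/(5\sqrt L+2)\ge p$. ■

The main difficulty is that two critics may disagree early in a trajectory and still predict the same total cost, because later terms in (3) cancel the difference. If one of them is near its minimum, a substantial cancellation requires their gradients to differ. A dither converts that gradient difference into a new difference of predictions.

However, a dither can also erode a difference. Repeated multiplication by $1+cv$, with $c$ small and $v$ a bounded symmetric scalar, has negative logarithmic drift. The next lemma shows how the heavy tail controls this effect.

*Lemma 2:* For every real polynomial $P$ on $\mathbb R^m$ of degree at most two, and every $\eta>0$,

$$\mathbb E\,|P(\eta\xi\mathbf e)|^{-1/4}\le\max\Big\{|P(0)|,\ \frac{\eta|\nabla P(0)|}{4m}\Big\}^{-1/4}, \tag{9}$$

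with the convention $0^{-1/4}=\infty$.

*Proof:* We first show that, for real $a,b,c$,

$$\mathbb E\,|a+b\xi+c\xi^2|^{-1/4}\le\max\{|a|,|b|\}^{-1/4}. \tag{10}$$

We may assume $(a,b)\ne(0,0)$. Put $n(\theta)=(\cos\theta,\sin\theta)$ and
$$q(\theta)=a\cos^2\theta+b\sin\theta\cos\theta+c\sin^2\theta .$$
The powers of $\cos\theta$ cancel, so the left side of (10) equals $Z^{-1}\int_{-\pi/2}^{\pi/2}|q|^{-1/4}d\theta$. Since $|\cos|$ has period $\pi$, every non-zero $k\in\mathbb R^2$ satisfies

$$Z^{-1}\int_{-\pi/2}^{\pi/2}|\langle k,n(\theta)\rangle|^{-1/2}d\theta=|k|^{-1/2}. \tag{11}$$

If $b^2\ge4ac$, then $q=\langle k,n\rangle\langle k',n\rangle$ for real vectors $k,k'$. By Cauchy–Schwarz and (11), the left side of (10) is at most $(|k||k'|)^{-1/4}$. Both $a=k_1k_1'$ and $b=k_1k_2'+k_2k_1'$ have modulus at most $|k||k'|$, so (10) holds.

If $b^2<4ac$, then the form $q$ is definite, and we may take it to be positive. Let $\mu$ be its largest eigenvalue, with unit eigenvector $k$. Then $q\ge\mu\langle k,n\rangle^2$, and (11) gives the bound $\mu^{-1/4}$. Evaluating $q$ at $0$ and $\pm\pi/4$ gives $\mu\ge a$ and $\mu\ge(a+c+|b|)/2\ge|b|$. This completes the proof of (10).

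Now condition on $\mathbf e$, and apply (10) with $a=P(0)$ and $b=\eta\langle\nabla P(0),\mathbf e\rangle$. The left side of (9) is at most $|P(0)|^{-1/4}$, and also at most $\mathbb E|b|^{-1/4}$.

Condition on all coordinates of $\mathbf e$ except one where $\nabla P(0)$ has largest modulus. Then $b$ is uniform on an interval of half-length $h\ge\eta|\nabla P(0)|/m$. Hence $\mathbb E|b|^{-1/4}\le\frac43h^{-1/4}\le(h/4)^{-1/4}$. ■

Identity (11) is classical. It reflects the conformal symmetry behind the extremals of the Hardy–Littlewood–Sobolev inequality [24]. Using a negative power to keep a process away from zero is a familiar device in proofs of transience. We apply it through

$$\varphi(D)=\min\{1,(\delta/|D|)^{1/4}\},$$

which equals $1$ on $[-\delta,\delta]$ and is Lipschitz with constant $1/(4\delta)$.

*Lemma 3:* Fix a state $x$, an action $\bar u$, a number $D$, and critics $w,w'$ with gradients $g,g'$ at $(x,\bar u)$. Let
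$$D'=D+A_w(x,\bar u+v)-A_{w'}(x,\bar u+v).$$

(i) If $|g-g'|\ge r$, then $\mathbb E\varphi(D')\le3\beta$.

(ii) If $|g-g'|<r$ and $|g'|\le3r$, then $\mathbb E\varphi(D')\le\varphi(D)+3\beta$.

*Proof:* Let $P$ be the second-order Taylor polynomial of $v\mapsto D'$ at $0$. By (A2) and (5), for $|v|\le d$,

$$|D'-P(v)|\le Md^{2+\alpha}\le8r^2=4\beta\delta .$$

Replacing $D'$ by $P(v)$ thus changes $\varphi$ by at most $\beta$. Replacing $v$ by the untruncated variable $\beta^2d\,\xi\mathbf e$ changes the expectation by at most another $\beta$. Lemma 2 now gives

$$\mathbb E\varphi(D')\le2\beta+\varphi\Big(\max\Big\{|P(0)|,\ \frac{\beta^2d\,|g-g'|}{4m}\Big\}\Big).$$

In case (i), the maximum is at least $\beta^2dr/(4m)=\delta/\beta^4$, so the last term is at most $\beta$.

In case (ii), both gradients have norm at most $4r$. By (4), both advantages at $\bar u$ lie in $[0,8r^2]$. Hence $|P(0)-D|\le4\beta\delta$, and the last term is at most $\varphi(P(0))\le\varphi(D)+\beta$. ■

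Along a trajectory, write $g_{w,t}=\nabla A_w(x_t,\bar u_t)$. We say that $w$ *dissents* at time $t$ if $|g_{w,t}|>3r$. We say that $w$ and $w'$ are *split* at time $t$ if $|g_{w,t}-g_{w',t}|\ge r$.

*Lemma 4:* Let $\rho$ be any distribution on $\mathbb W$, and let $w^*$ be any critic, possibly with $\rho(w^*)=0$. Generate $\tau$ from a fixed start state by using consensus actions for $\rho$ with independent dithers. Then

$$\Pr(w^*\text{ dissents at some time})\le\frac1{\beta\delta^2}\,\mathbb E\sum_w\rho(w)\big(Y_w(\tau)-Y_{w^*}(\tau)\big)^2. \tag{12}$$

*Proof:* Let $\nu$ be the equal mixture of $\rho$ and the point mass at $w^*$. Draw $w\sim\nu$ and $w'\sim\rho$, independently of each other and of $\tau$. Let $\chi(\tau)$ be the $\nu$-mass of the critics that dissent at some time on $\tau$.

Set $I_t=1$ if there is a time $s\le t$ such that

- $w$ dissents at $s$,
- $w$ and $w'$ are split at $s$, and
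- $w'$ does not dissent at any time in $(s,t]$.

Otherwise set $I_t=0$, and put $I_{-1}=0$. Note that $I_t$ is determined before $v_t$ is drawn.

*Step 1: many pairs end with $I_{H-1}=1$.* Fix $\tau$. Call a time *crowded* if the critics dissenting at that time have $\rho$-mass greater than $p/(2H)$. Let $t^*$ be the last crowded time, or $-1$ if there is none. The critics that dissent after $t^*$ have total $\rho$-mass at most $p/2$.

Let $\mathbb W_1$ contain the critics that dissent at some time $s\ge t^*$. For each $w\in\mathbb W_1$, fix such an $s$ and apply (6) with $c=g_{w,s}$. The partners $w'$ split from $w$ at $s$ have $\rho$-mass at least $p$. Among them, mass at least $p/2$ never dissents after $t^*$. Each of these partners gives $I_{H-1}=1$.

If a crowded time exists, then $\nu(\mathbb W_1)\ge p/(4H)$. Otherwise $\nu(\mathbb W_1)=\chi(\tau)$. In both cases $\nu(\mathbb W_1)\ge p\chi(\tau)/(4H)$. Averaging over $\tau$ gives

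$$\mathbb E I_{H-1}\ge\frac{p^2}{8H}\,\mathbb E\chi=6\beta H\,\mathbb E\chi. \tag{13}$$

*Step 2: few of these pairs end with close predictions.* Let $D_0=J_w(x_0)-J_{w'}(x_0)$ and
$$D_{t+1}=D_t+A_w(x_t,u_t)-A_{w'}(x_t,u_t),$$
so that $D_H=Y_w-Y_{w'}$. Let $\mathcal F_t$ contain $w$, $w'$ and everything that precedes the draw of $v_t$.

Suppose $I_t=1$. If the pair is split at $t$, then Lemma 3(i) applies. Otherwise the time $s$ in the definition of $I_t$ is earlier than $t$. In that case $I_{t-1}=1$ and $w'$ does not dissent at $t$, so Lemma 3(ii) applies. Consequently

$$\mathbb E[I_t\varphi(D_{t+1})\mid\mathcal F_t]\le I_{t-1}\varphi(D_t)+3\beta I_t ,$$

and this also holds trivially when $I_t=0$. Since $I_t=1$ requires $w$ to dissent, $\mathbb EI_t\le\mathbb E\chi$. Summing over $t$ gives

$$\mathbb E[I_{H-1}\varphi(D_H)]\le3\beta H\,\mathbb E\chi. \tag{14}$$

*Step 3: combining the bounds.* Because $\varphi=1$ on $[-\delta,\delta]$, subtracting (14) from (13) yields

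$$\Pr(|D_H|>\delta)\ge3\beta H\,\mathbb E\chi\ge\tfrac32\beta\Pr(w^*\text{ dissents at some time}).$$

For fixed $\tau$, the mean of $D_H^2$ over $w$ and $w'$ is

$$\operatorname{Var}_\rho(Y)+\tfrac12\sum_w\rho(w)(Y_w-Y_{w^*})^2\le\tfrac32\sum_w\rho(w)(Y_w-Y_{w^*})^2 .$$

Markov's inequality now proves (12). ■

### C. The Global Bound

*Theorem 1:* Assume deterministic dynamics (1) and (A1)–(A4), and let $\varepsilon\in(0,1]$. For every $K$, Algorithm 1 satisfies

$$\mathbb E\,\#\{k\le K:\ \tau_k\text{ has excess cost}>\varepsilon+\zeta\}\le\frac{\Lambda}{\varepsilon^2}\big(17B^2\ln N+K\zeta^2\big), \tag{15}$$

where

$$\Lambda=2^{16}m^4H^2L^2\beta^{-27}d_0^{-4},\qquad \beta^{-1}=2352\,LH^2 .$$

For fixed $\alpha$, $\Lambda$ is bounded by a polynomial in $H,m,L,M$. If $\zeta=0$, then the bound does not depend on $K$.

*Proof:* Write $\Delta_w(\tau)=Y_w(\tau)-Y_{w^*}(\tau)$, and define
$$S(\rho,\tau)=\sum_w\rho(w)\Delta_w(\tau)^2 .$$

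*Step 1: an episode is good unless $w^*$ dissents.* If $w^*$ does not dissent at $t$, then (A1) and (4) give

$$A_{w^*}(x_t,u_t)\le\tfrac12(3r)^2+3rd+\tfrac L2d^2\le2Ld^2,$$

since $3r\le d$. If this holds at every $t$, then by (2) and (A3) the excess cost is at most $2HLd^2+\zeta/2\le\varepsilon+\zeta$.

Apply Lemma 4 in each episode, conditionally on the past, the start state and $\hat\rho_k$. The left side of (15) is then at most

$$\frac1{\beta\delta^2}\sum_{k\le K}\mathbb E\,S(\hat\rho_k,\tau_k). \tag{16}$$

*Step 2: passing from $\hat\rho_k$ to $\rho_k$.* The trajectory depends on the sampled critics, so a uniform bound is needed. Condition on the past, the start state and all the dithers of episode $k$. Each sequence in $\mathbb G^H$ then determines one trajectory. Thus $\tau_k$ belongs to a set $\mathcal T$ of at most $|\mathbb G|^H$ trajectories, and this set does not depend on the sample.

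For $\tau\in\mathcal T$, the variable $h=\Delta_w(\tau)^2/(4B^2)$ lies in $[0,1]$. Using $\exp(h)\le1+2h$ and the independence of the draws,

$$\mathbb E\exp\Big(\frac{n_k}{4B^2}\big[S(\hat\rho_k,\tau)-2S(\rho_k,\tau)\big]\Big)\le1 .$$

Summing over $\mathcal T$ and applying Jensen's inequality gives

$$\mathbb E\,S(\hat\rho_k,\tau_k)\le2\,\mathbb E\,S(\rho_k,\tau_k)+\frac{4B^2H\ln|\mathbb G|}{n_k}\le2\,\mathbb E\,S(\rho_k,\tau_k)+\frac{4B^2}{k^2}. \tag{17}$$

*Step 3: the total prediction error.* Put $\kappa=1/(64B^2)$. In episode $k$, let

$$X_w=(Y_w-\widehat C_k)^2-(Y_{w^*}-\widehat C_k)^2=\Delta_w^2+2\Delta_w(Y_{w^*}-\widehat C_k).$$

By (A4), $|X_w|\le4B^2$ and $|X_w|\le4B|\Delta_w|$. So $|\kappa X_w|\le1$ and $\kappa X_w^2\le\Delta_w^2/4$.

By (2), (3) and (A3), $|Y_{w^*}-C|\le\zeta$. The mean of $X_w$ over the observation noise is therefore at least
$$\Delta_w^2-2\zeta|\Delta_w|\ge\tfrac34\Delta_w^2-4\zeta^2 .$$

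Let $Z_k=\sum_w\rho_k(w)\exp(-\kappa X_w)$. Using $\ln z\le z-1$, and $\exp(-y)\le1-y+y^2$ for $|y|\le1$, we get

$$-\mathbb E\ln Z_k\ge\kappa\big(\tfrac12\,\mathbb E\,S(\rho_k,\tau_k)-4\zeta^2\big).$$

The update rule gives $\rho_{k+1}(w^*)=\rho_k(w^*)/Z_k$, so $-\sum_{k\le K}\ln Z_k\le\ln N$. Hence

$$\sum_{k\le K}\mathbb E\,S(\rho_k,\tau_k)\le128B^2\ln N+8K\zeta^2. \tag{18}$$

*Step 4: collecting constants.* By (17), (18) and $N\ge2$, the sum in (16) is at most
$$256B^2\ln N+7B^2+16K\zeta^2\le16(17B^2\ln N+K\zeta^2).$$
By (5), $1/(\beta\delta^2)=2^{10}m^4\beta^{-27}d^{-4}$ and $d^{-4}\le d_0^{-4}(2HL/\varepsilon)^2$. Together these give (15). ■

### D. Discussion

*Approximation error.* Fix a tolerated failure rate $q\in(0,1)$, and suppose
$$\zeta\le\varepsilon\sqrt{q/(2\Lambda)},\qquad K\ge34\Lambda B^2\ln N/(q\varepsilon^2).$$
Then the expected fraction of episodes with excess cost above $2\varepsilon$ is at most $q$. Approximation error is therefore amplified only polynomially, however sensitive the dynamics are.

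*Neural networks.* Suppose that critics satisfying (A1), (A2) and (A4) are indexed by a subset of $[-1,1]^n$, and that one is exactly correct. Suppose also that $J_w$ and $A_w$ are $\ell$-Lipschitz in the weights for the maximum norm, uniformly over states and actions in $\mathbb U$. Divide the cube into cells of side $\zeta/(2H\ell)$, and keep one critic from each occupied cell. Then (A3) holds, and
$$\ln N\le n\ln\lceil4H\ell/\zeta\rceil .$$
The number of episodes is thus linear in the number of weights and logarithmic in $\ell$, for any architecture meeting these conditions.

*Scope of the assumptions.* Consider a sampled control-affine system with unconstrained actions,
$$f(x,u)=f_0(x)+\Delta t\,F(x)u,\qquad U(x,u)=\Delta t\,(U_0(x)+|u|^2).$$
With a scalar critic, the action Hessian of $Q_w/\Delta t$ is $2I+\Delta t\,F^T\widetilde J_{xx}F$. If $F$ and the first three state derivatives of $\widetilde J$ are bounded, then (A1) and (A2) hold for small $\Delta t$ after a change of units. This places no condition on $f_0$ or $U_0$.

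Assumption (A3) remains a real restriction. For small $\zeta$, it excludes states with two well-separated optimal actions in $\mathbb U$.

*Limitations.* The degree of the polynomial is very large: for $\alpha=1$, $\Lambda$ grows as $H^{168}$. The theorem separates polynomial from exponential behaviour, and its constants are not practical settings. Sampling from $\rho_k$ may also be computationally hard. Finally, the theorem concerns Algorithm 1 and makes no claim about the VGL($\lambda$) weight update.

## IV. Example Analytical Problems

We now show that neither (A2), determinism, nor the freedom to depart from a single critic's greedy policy can simply be removed.

*Theorem 2:* For every $H$ there are three families of $2^H$ environments with $m=1$. Each family has a set of $2^H$ critics satisfying (A1), (A3) with $\zeta=0$, and (A4) with $B$ polynomial in $H$. The following hold when the environment is drawn uniformly from the family.

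(a) The first family is deterministic, with $L=3$ and noisy feedback, but (A2) is not imposed. Every learner has expected excess cost at least $1/2$ in each episode $k\le\frac14\exp(H/6400)$.

(b) The second family has random transitions, exact feedback, $L=3$ and $M=\alpha=1$. The conclusion of (a) holds again. Here $J^*$ and $Q^*$ are expected costs.

(c) The third family is deterministic and satisfies (A1)–(A4), with $\alpha=1$, $L=O(H^2)$ and $M=O(H^3)$. Consider any learner that follows the greedy policy of one member of $\mathbb W$ in each episode. It has expected excess cost at least $1/2$ in each episode $k\le2^{H-1}$, even if it observes the total cost and all its derivatives exactly.

The devices of an exponentially fading signal and an uninformative absorbing state are adapted from [6], [7].

### A. Environment Definition

An environment is indexed by $\sigma\in\{-1,1\}^H$, and $\mathbb A=\mathbb R$. The state records the time and all past actions. In case (b) it also records the past transition noise. The transitions and the running cost $U(u)\ge0$ do not depend on $\sigma$.

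Each $\sigma$ defines a *credit* $z_t$, which is a function of the state, with $z_0=1$. The terminal cost is $-z_H$. We will arrange that, at every state,

$$\min_u\big[U(u)-\mathbb E z_{t+1}\big]=-z_t . \tag{19}$$

Backward induction then gives $J^*(x_t)=-z_t$ and $Q^*=U-\mathbb Ez_{t+1}$. In particular the optimal total cost is $-1$. The set $\mathbb W$ consists of the $2^H$ true pairs $(J^*,A^*)$.

The *null environment* has the same transitions and running cost, with terminal cost zero.

### B. A Fading Credit

For cases (a) and (b), take $U(u)=u^2$, and let
$$c=\max_s\big(\tfrac12\sin s-s^2\big)\in[\tfrac1{20},\tfrac1{16}].$$
For $z>0$, put $y=\min\{z,1\}$ and

$$T_t(z,u)=z-cy+\tfrac12\sigma_t\,y\sin(u/\sqrt y). \tag{20}$$

Then $T_t>0$. The function $u^2-T_t(z,u)$ has second derivative in $[3/2,5/2]$. Its minimum is $-z$, attained at some $|u|\le1/4$.

In case (a), set $z_{t+1}=T_t(z_t,u_t)$. Then (19) and (A1) hold, but the third derivative grows like $z_t^{-1/2}$ as the credit fades. The terminal cost is reported as $-(H+1)$ with probability $z_H/(H+1)$, and as $0$ otherwise. This is unbiased, and $B=O(H)$.

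In case (b), the credit takes values in $\{0\}\cup[1,\infty)$, and zero is absorbing. From $z_t\ge1$, set $z_{t+1}=T_t(z_t,u_t)$ if this is at least $1$. Otherwise set $z_{t+1}=1$ if $\omega_t\le T_t(z_t,u_t)$, and $z_{t+1}=0$ if not. Here $\omega_t$ is a fresh uniform variable on $[0,1]$, which is appended to the state.

This rounding preserves the mean, so (19) holds. At zero credit $Q^*=u^2$, and elsewhere $y=1$. So (A2) holds with $M=\alpha=1$. Again $B=O(H)$.

### C. Proof of Cases (a) and (b)

Run the learner in the null environment, and compute the credits of one episode using an independent uniform $\sigma$. Then $\sigma_t$ is independent of $(z_t,u_t)$. In both cases the increment $X=z_{t+1}-z_t$ has conditional mean $-cy$ and satisfies $|X|\le2y$, where $y=\min\{z_t,1\}$.

With $a=1/160$, it follows that

$$\mathbb E[\exp(aX)\mid z_t,u_t]\le1-acy+4a^2y^2\le1-y/6400 .$$

Let $\Phi(z)=\exp(az)-1$. For $z\ge0$ we have $\Phi(z)\le\min\{z,1\}\exp(az)$. Therefore
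$$\mathbb E\Phi(z_{t+1})\le(1-1/6400)\,\mathbb E\Phi(z_t).$$
Since $z\le\Phi(z)/a$ and $\Phi(1)\le2a$, we obtain

$$\mathbb Ez_H\le q_H:=2\exp(-H/6400). \tag{21}$$

In both cases, the probability of a non-zero terminal report is at most $\mathbb Ez_H$. Couple the true run and the null run so that they agree until the first such report. They still agree at the start of episode $k$ with probability at least $1-(k-1)q_H$.

On that event, episode $k$ uses the actions of the null run and has excess cost at least $1-z_H$. Off that event, its conditional expected excess cost is non-negative. So the expected excess cost is at least $1-kq_H$, which is at least $1/2$ in the stated range. ■

### D. Proof of Case (c)

Fix a smooth convex function $\psi$ with $\psi(s)=0$ for $s\le-1$ and $\psi(s)=s$ for $s\ge1$. Define

$$R(u)=3-(2H+3)(1+u),\qquad U(u)=\tfrac12u^2+\psi(R(u))+\psi(R(-u)).$$

The minimum of $U$ is $U(0)=0$, and $U(\pm1)=7/2$.

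If $z_t\notin(0,4H+1]$, set $z_{t+1}=z_t$. Otherwise put $s=\sigma_tu$ and $l=\frac12-s-z_t$, and set

$$Q(u)=\tfrac12u^2+l+\psi(R(s)-l),\qquad z_{t+1}=U(u)-Q(u).$$

Here $\frac12u^2+l=\frac12(s-1)^2-z_t$ and $\psi\ge0$. At $s=1$, the argument of $\psi$ is $z_t-4H-\frac52<-1$. So $Q$ has minimum $-z_t$ at $u=\sigma_t$, and (19) holds.

Both $Q$ and $U$ have second derivative between $1$ and $O(H^2)$, and third derivative $O(H^3)$. With exact feedback, we may take $B=1+13HL^2$. This verifies the assumptions.

The action $u=\sigma_t$ raises the credit by $7/2$. The credit therefore stays inside $(0,4H+1)$ along the optimal path, and the greedy policy of critic $\sigma'$ plays the sequence $\sigma'$.

Near $u=-\sigma_t$, we have $R(s)-l>1$, $R(s)>1$ and $R(-s)<-1$. Thus $Q=U=\frac12u^2+R(s)$, and the credit drops to zero and stays there.

Consequently, if $\sigma'\ne\sigma$, then the terminal cost vanishes on a neighbourhood of the action sequence $\sigma'$. The cost and all its derivatives equal those of the null environment, and the excess cost is $1+7H/2$. Coupling with the null run shows that the learner tries $\sigma$ within $k$ episodes with probability at most $k2^{-H}$. This proves (c). ■

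Theorem 1 gives a polynomial bound for this last family, since $\ln N=H\ln2$. In contrast, case (c) gives an exponential lower bound for optimistic selection or posterior sampling of a single critic.

The structural quantities of [10]–[12] are also exponential here. The $2^H$ greedy policies reach distinct final state–action pairs, so coverability is at least $2^H$. At each of these pairs, exactly one critic's action value differs from the common value of the others, so the eluder dimension is at least $2^H-1$.

## V. Conclusions

In [1], a smooth, non-degenerate greedy minimum is what links critic learning to BPTT. We have shown that a uniform version of this property also has a global consequence. For deterministic problems satisfying (A1)–(A4), one nearly correct critic suffices for globally near-optimal control in most of a polynomial number of episodes. The learner needs only noisy total costs and a small dither around a consensus action.

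The examples show that the result fails without the Hölder condition, with unrestricted transition noise, or with a single greedy critic from the set in each episode. It remains open how far the degree of the polynomial can be reduced, and for which networks the sampling step can be carried out efficiently.
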